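# A Short Convergence Proof for Parallel Selective Algorithms in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, direct proof of the convergence theorem of Facchinei, Scutari, and Sagratella for FLEXA, a parallel method with greedy block selection and inexact updates that minimizes the sum of a smooth nonconvex function and a separable convex one. Existing analyses show that the solution map of the subproblems is Lipschitz and then count the oscillations of a residual. We need neither step: the proof uses one elementary inequality twice, together with a short lemma on sequences. It covers the theorem exactly as stated, including instances whose solution map is not Hölder continuous. It also extends to the Gauss-Jacobi variants of the method, where it removes a bounded-gradient assumption.

## I. Introduction

Many large-scale problems in signal processing and statistics, from LASSO to dictionary learning, have the form

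$$\min_{x\in X}\ V(x)\triangleq F(x)+G(x),\tag{1}$$

with $F$ smooth and possibly nonconvex, and $G$ convex and block separable. For such problems, Facchinei, Scutari, and Sagratella [1] introduced the Inexact Flexible Parallel Algorithm (FLEXA). At each iteration it selects some blocks greedily, approximately minimizes a strongly convex model for each of them, and takes a diminishing step toward the result. Their main theorem says that every limit point of the iterates is stationary.

Let $\hat x(x)$ collect the minimizers of the models built at $x$. A descent estimate shows rather quickly that $\liminf_k\|\hat x(x^k)-x^k\|=0$, which accounts for *one* limit point. The difficulty is to reach *all* of them. In [1] this is done by deriving a Lipschitz estimate for $\hat x$, identifying its fixed points, and showing by contradiction that the residual cannot cross an interval $[\delta,2\delta]$ infinitely often. General lemmas can replace the crossing argument, but those that control the residual along the whole sequence still require the Lipschitz estimate or a similar one; see Section V.

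In this paper we treat each limit point separately. Minimality and strong convexity give one inequality between the minimizer of a model and an arbitrary test point. The proof then has three steps: i) testing at the *current iterate* gives descent; ii) descent implies that each limit point is approached along a subsequence on which the search directions vanish; and iii) testing at a *fixed* point and passing to the limit along that subsequence gives stationarity. No continuity property of $\hat x$ is used, and the selection rule enters in a single line. The lemma behind ii) is a special case of one by Khanh, Mordukhovich, and Tran [2], and iii) is Minty's device [3]. Both are proved here.

Section II states the problem and the assumptions, and Section III the algorithms and theorems. Section IV contains special cases, as well as two examples in which the Lipschitz estimate fails. Section V compares the argument with earlier ones, and Section VI concludes. The proofs are in the Appendix.

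## II. Problem Definition

In (1), $X=X_1\times\cdots\times X_N$ with $X_i\subseteq\mathbb R^{n_i}$, and $x=(x_1,\dots,x_N)$. We write $\mathcal N=\{1,\dots,N\}$ and denote by $\nabla_iF$ the gradient of $F$ with respect to $x_i$.

**Assumptions.** These are the assumptions of [1].

- (A1) The sets $X_i$ are nonempty, closed, and convex.
- (A2) $F$ is continuously differentiable on an open set containing $X$.
- (A3) $\nabla F$ is $L_F$-Lipschitz on $X$.
- (A4) $G(x)=\sum_i g_i(x_i)$, where each $g_i$ is convex and continuous on $X_i$.
- (A5) $V$ is coercive.

A point $\bar x\in X$ is *stationary* if some $\xi\in\partial G(\bar x)$ satisfies $(\nabla F(\bar x)+\xi)^T(y-\bar x)\ge0$ for all $y\in X$. For this it suffices that, for every $i\in\mathcal N$,

$$\nabla_iF(\bar x)^T(y_i-\bar x_i)+g_i(y_i)-g_i(\bar x_i)\ge0\qquad\forall\,y_i\in X_i.\tag{2}$$

Indeed, (2) says that $\bar x$ minimizes the convex function $f(y)=\nabla F(\bar x)^Ty+G(y)$ over $X$. If $G$ is regarded as a function on $X$ only, take $\xi=-\nabla F(\bar x)$. If $G$ is given as a convex function on a neighborhood of $X$, use the usual optimality condition [4, Theorem 27.4]: when the relative interiors of $X$ and $\operatorname{dom}f$ meet, a minimizer $\bar x$ of $f$ over $X$ admits $\zeta\in\partial f(\bar x)$ with $\zeta^T(y-\bar x)\ge0$ for all $y\in X$.

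## III. Main Results

We first recall the three ingredients of the method of [1].

**Approximating $F$.** Each block has an approximant $P_i:X_i\times X\to\mathbb R$. Gradients of functions of two arguments are taken in the first one. The requirements are:

- (P1) $P_i(\cdot\,;x)$ is convex and continuously differentiable on $X_i$, for each $x\in X$.
- (P2) $\nabla P_i(x_i;x)=\nabla_iF(x)$, for each $x\in X$.
- (P3) $\nabla P_i(u;\cdot)$ is Lipschitz on $X$, for each $u\in X_i$.

Given $\tau_i\ge0$ and symmetric positive definite matrices $Q_i(x)$, let

$$h_i(u;x)\triangleq P_i(u;x)+\frac{\tau_i}{2}(u-x_i)^TQ_i(x)(u-x_i).\tag{3}$$

- (A6) Each $Q_i$ is Lipschitz on $X$, and the functions $h_i(\cdot\,;x)$ are strongly convex with a common constant $q>0$. That is, for all $u,v\in X_i$ and $x\in X$,

$$h_i(v;x)\ge h_i(u;x)+\nabla h_i(u;x)^T(v-u)+\frac q2\|v-u\|^2.\tag{4}$$

Since $\nabla h_i(u;x)=\nabla P_i(u;x)+\tau_iQ_i(x)(u-x_i)$, these conditions imply

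- (H) $\nabla h_i(x_i;x)=\nabla_iF(x)$, and $\nabla h_i(u;x)$ is continuous in each argument when the other is fixed.

Properties (4) and (H) are all that we use about the models. The subproblem of block $i$ has the unique solution

$$\hat x_i(x)\triangleq\operatorname*{argmin}_{u\in X_i}\ \{h_i(u;x)+g_i(u)\}.\tag{5}$$

**Inexact solutions.** At iteration $k$, the point $\hat x_i(x^k)$ is computed only up to a distance $\varepsilon_i^k\ge0$.

**Selecting the blocks.** The selection is driven by error bounds $E_i$ that satisfy

$$\underline s\,\|\hat x_i(x^k)-x_i^k\|\le E_i(x^k)\le\bar s\,\|\hat x_i(x^k)-x_i^k\|\tag{6}$$

for some $0<\underline s\le\bar s$. The block-dependent constants of [1] reduce to these by taking their minimum and maximum.

> **Algorithm 1 (FLEXA [1])**
>
> **Data:** $x^0\in X$, $\rho\in(0,1]$, $\{\gamma^k\}$, $\{\varepsilon_i^k\}$. Start with $k=0$.
>
> (S.1) Stop if $x^k$ is stationary.
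>
> (S.2) Choose $S^k\subseteq\mathcal N$ containing an index $j_k$ with $E_{j_k}(x^k)\ge\rho\max_iE_i(x^k)$.
>
> (S.3) For $i\in S^k$, find $z_i^k\in X_i$ with $\|z_i^k-\hat x_i(x^k)\|\le\varepsilon_i^k$ and set $d_i^k=z_i^k-x_i^k$. For $i\notin S^k$, set $d_i^k=0$.
>
> (S.4) Set $x^{k+1}=x^k+\gamma^kd^k$, increase $k$, and return to (S.1).

**Theorem 1** ([1, Theorem 1]). *Assume A1–A6 and P1–P3, and suppose that*

*i) $\gamma^k\in(0,1]$;*

*ii) $\sum_k\gamma^k=\infty$;*

*iii) $\sum_k(\gamma^k)^2<\infty$;*

*iv) $\varepsilon_i^k\le\gamma^k\alpha_1\min\{\alpha_2,\,1/\|\nabla_iF(x^k)\|\}$ for all $i$ and $k$, with some $\alpha_1,\alpha_2>0$.*

*If $\varepsilon_i^k>0$ for some $i$ and infinitely many $k$, suppose also that $G$ is Lipschitz on $X$. Then either Algorithm 1 stops at a stationary solution of (1), or $\{x^k\}$ has a limit point and all its limit points are stationary solutions of (1).*

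**Proof.** See Appendix B. ∎

### A. Gauss-Jacobi algorithms

Partition $\mathcal N$ into ordered sets $I_1,\dots,I_P$, one for each processor. In the Gauss-Jacobi scheme, each processor handles its selected blocks in order and uses the values it has just computed. For $i\in S^k\cap I_p$, let $w^{k,i}\in X$ be obtained from $x^k$ by replacing $x_j^k$ with $x_j^{k+1}$ for all $j\in I_p$ that precede $i$. Then

$$(w^{k,i})_i=x_i^k,\qquad\|w^{k,i}-x^k\|\le\gamma^k\|d^k\|.\tag{7}$$

> **Algorithm 2 (Gauss-Jacobi with selection [1])**
>
> Run Algorithm 1 with $\hat x_i(w^{k,i})$ in place of $\hat x_i(x^k)$ in (S.3).

This is Algorithm 3 of [1]; the choice $S^k=\mathcal N$ gives Algorithm 2 of [1].

**Theorem 2.** *Theorem 1 holds for Algorithm 2, under the same hypotheses.*

**Proof.** See Appendix C. ∎

Theorem 2 contains Theorems 2 and 3 of [1]. Both of those assume in addition that $\nabla F$ is bounded on $X$, and the proof of the second is omitted there. The extra assumption excludes, for instance, LASSO on $\mathbb R^n$.

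## IV. Examples and Special Cases

**On the step-size.** The proof of Theorem 1 uses iii) and iv) only through three consequences: $L_F\gamma^k\le q/4$ for large $k$, $\varepsilon_i^k\to0$, and $\sum_k\gamma^k\varepsilon_i^k(1+\|\nabla_iF(x^k)\|)<\infty$. With exact solutions it therefore also covers small constant steps, and vanishing steps that satisfy ii) but not iii).

**On the solution map.** Proposition 8(a) of [1] asserts that $\hat x$ is Lipschitz on $X$. This does not follow from the stated hypotheses. In both examples below, $N=n_1=1$, $F(x)=x^2/2$, $G=0$, and all of A1–A6 and P1–P3 hold with $q=1$.

**Example #1: a variable metric.** Let $X=\mathbb R$, let $P$ be the linearization of $F$, and take $\tau=1$ and $Q(x)=2+\sin x$. Then $\hat x(x)=x-x/(2+\sin x)$, whose derivative at $2\pi m$ is $(1+\pi m)/2$. Hence $\hat x$ is not Lipschitz on $X$.

This difficulty disappears on bounded sets. The next one does not, because P3 allows the Lipschitz constant to depend on $u$.

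**Example #2: no Hölder continuity.** Let $X=[0,1]$, $\tau=0$, $Q=1$, and $b(x)=\sin^2(e^{1/x})$ with $b(0)=0$. Define $P(u;x)=\int_0^u\psi(s,x)\,ds$, where

$$\psi(s,x)=2s-x+b(x)\min\{s,\max\{x-s,0\}\}.$$

As a function of $s$, $\psi$ is continuous and piecewise linear with slopes in $[1,3]$, and $\psi(x,x)=x$. This gives P1, P2, and A6. The last term of $\psi$ is zero for $s=0$. For fixed $s>0$, it vanishes for $x\le s$ and is a product of Lipschitz functions of $x$ on $[s,1]$. This gives P3.

Solving $\psi(s,x)=0$ yields $\hat x(x)=x/(2+b(x))$. Consecutive points of the sequence $1/\log(m\pi/2)$ are $O(1/m)$ apart, while the values of $\hat x$ at them differ by $(1+o(1))/(6\log m)$. So $\hat x$ is not Hölder continuous, with any exponent, on any neighborhood of the solution $0$.

Theorem 1 remains true in both examples, since the proof below makes no use of the regularity of $\hat x$.

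## V. Related Works

**Analyses based on the solution map.** The proof in [1], which also appears in [5], belongs to a line of work on successive convex approximation surveyed in [6]. Its crossing argument is of the kind used by Bertsekas and Tsitsiklis [7] for gradient methods. Razaviyayn, Hong, Luo, and Pang [8] follow the same route for cyclic and random selections, with exact solutions and a constant in P3 that is uniform in $u$. For nonconvex constraints, [9] obtains stationarity of every limit point under Hölder continuity of the solution map.

The crossing argument can be delegated to a lemma on series, as in Alber, Iusem, and Solodov [10] and Mairal [11], or to the general theorem of Li and Milzarek [12]. One must then still bound the change of the residual by a multiple of the step, which for FLEXA is the role of the Lipschitz estimate. Our proof removes that estimate together with the crossing argument. It also needs neither the characterization of the fixed points of $\hat x$ nor a convergence lemma for almost monotone sequences.

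**Subsequence arguments.** The work closest to our second step is that of Khanh, Mordukhovich, and Tran [2] on inexact gradient methods for smooth unconstrained problems. They show that if $\sum_k\|x^{k+1}-x^k\|\,\|d^k\|<\infty$ and $0$ is a limit point of $\{d^k\}$, then each limit point of $\{x^k\}$ is approached along a subsequence on which $d^k\to0$. Lemma 4 below is a special case. We prove it directly by waiting for the first small direction, an idea familiar from trust-region theory [13, Theorem 6.4.6].

In the smooth setting of [2], continuity of the gradient then finishes the proof. Here the corresponding tool would be continuity of $\hat x$. We avoid it by writing the optimality condition with the gradient at the test point, following Minty [3].

Thus the two tools are known, and our descent estimate is a rearrangement of the one in [1]. The contribution is the proof obtained by combining them, its validity under the hypotheses as stated, and Theorem 2. We are not aware of an earlier analysis of FLEXA along these lines.

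## VI. Conclusions

The convergence of FLEXA follows from one inequality for the subproblems and one observation on sequences. The models need only be uniformly strongly convex, with gradients that are separately continuous and agree with that of $F$ at the base point. The same argument handles the Gauss-Jacobi schemes without any bound on $\nabla F$.

## Appendix: Proofs of Theorems 1 and 2

### A. Intermediate results

**Lemma 3.** *For all $i\in\mathcal N$, $x\in X$, and $u\in X_i$,*

$$\nabla h_i(u;x)^T(\hat x_i(x)-u)+g_i(\hat x_i(x))-g_i(u)\le-\frac q2\|\hat x_i(x)-u\|^2.\tag{8}$$

**Proof.** By (5), $h_i(\hat x_i(x);x)+g_i(\hat x_i(x))\le h_i(u;x)+g_i(u)$. Bound the first term from below by (4). ∎

**Lemma 4** (cf. [2]). *Let $x^{k+1}=x^k+\gamma^kd^k$ with $\gamma^k>0$, $\sum_k\gamma^k=\infty$, and $\sum_k\gamma^k\|d^k\|^2<\infty$. For each limit point $\bar x$ of $\{x^k\}$ there is an infinite index set $\mathcal K$ along which $x^k\to\bar x$ and $d^k\to0$.*

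**Proof.** Given $r>0$, take an arbitrarily large $m$ with $\|x^m-\bar x\|<r$ and $\sum_{t\ge m}\gamma^t\|d^t\|^2<r^2$. Since $\sum_t\gamma^t=\infty$, there is a first $k\ge m$ with $\|d^k\|<r$. Then

$$\|x^k-x^m\|\le\sum_{t=m}^{k-1}\gamma^t\|d^t\|\le\frac1r\sum_{t=m}^{k-1}\gamma^t\|d^t\|^2<r.$$

So, for every $r>0$, there are arbitrarily large $k$ with $\|x^k-\bar x\|<2r$ and $\|d^k\|<r$. ∎

### B. Proof of Theorem 1

Suppose that the algorithm does not stop. By i) and convexity, all iterates lie in $X$. Write $\hat x_i^k=\hat x_i(x^k)$ and $a=\alpha_1\alpha_2$. By iv),

$$\varepsilon_i^k\le a\gamma^k\le a,\qquad\varepsilon_i^k\|\nabla_iF(x^k)\|\le\alpha_1\gamma^k.\tag{9}$$

Let $L_G=0$ if all the $\varepsilon_i^k$ eventually vanish. Otherwise let $L_G$ be a Lipschitz constant of $G$, and hence of each $g_i$. In either case, since $\gamma^k\to0$, there is $k_0$ such that, for $k\ge k_0$, we have $L_F\gamma^k\le q/4$ and $g_i(z_i^k)-g_i(\hat x_i^k)\le L_G\varepsilon_i^k$ for all $i\in S^k$.

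**Step 1: descent.** Let $k\ge k_0$ and

$$\Delta_i^k\triangleq\nabla_iF(x^k)^Td_i^k+g_i(x_i^k+d_i^k)-g_i(x_i^k).$$

For $i\in S^k$, apply (8) with $x=x^k$ and $u=x_i^k$, and replace $\hat x_i^k$ by $z_i^k$ on its left side. By (H),

$$\begin{aligned}\Delta_i^k&\le-\frac q2\|\hat x_i^k-x_i^k\|^2+\big(\|\nabla_iF(x^k)\|+L_G\big)\varepsilon_i^k\\&\le-\frac q4\|d_i^k\|^2+c\gamma^k,\end{aligned}\tag{10}$$

where $c=\alpha_1+aL_G+qa^2/2$. The second line uses $\|d_i^k\|^2\le2\|\hat x_i^k-x_i^k\|^2+2(\varepsilon_i^k)^2$ and (9). The final bound also holds for $i\notin S^k$, where $d_i^k=0$ and $\Delta_i^k=0$.

By A3, $F(y)\le F(x)+\nabla F(x)^T(y-x)+\frac{L_F}2\|y-x\|^2$ on $X$. Together with the convexity of $G$, this gives

$$\begin{aligned}V(x^{k+1})-V(x^k)&\le\gamma^k\sum_i\Delta_i^k+\frac{L_F}2(\gamma^k)^2\|d^k\|^2\\&\le-\frac q8\gamma^k\|d^k\|^2+Nc(\gamma^k)^2.\end{aligned}\tag{11}$$

Sum (11) from $k_0$ and use iii). First, $V(x^k)$ is bounded above, so by A5 the sequence $\{x^k\}$ is bounded and has a limit point. Second, $V$ is continuous and coercive, hence bounded below on $X$, so $\sum_k\gamma^k\|d^k\|^2<\infty$.

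**Step 2: choice of a subsequence.** Let $\bar x\in X$ be any limit point, and take $\mathcal K$ from Lemma 4. By (6) and (S.2), for every $i\in\mathcal N$,

$$\rho\,\underline s\,\|\hat x_i^k-x_i^k\|\le E_{j_k}(x^k)\le\bar s\,\|\hat x_{j_k}^k-x_{j_k}^k\|.\tag{12}$$

As $j_k\in S^k$, the right side is at most $\bar s(\|d^k\|+a\gamma^k)$. Hence $x^k\to\bar x$ and $\hat x_i^k\to\bar x_i$ along $\mathcal K$, for every $i$.

**Step 3: passage to the limit.** Fix $i$ and $u\in X_i$. The left side of (8) at $x=x^k$ is nonpositive. Letting $k\to\infty$ along $\mathcal K$, we get from (H) and the continuity of $g_i$ that

$$\nabla h_i(u;\bar x)^T(u-\bar x_i)+g_i(u)-g_i(\bar x_i)\ge0.$$

Given $y_i\in X_i$ and $t\in(0,1]$, take $u=\bar x_i+t(y_i-\bar x_i)$. Since $g_i(u)-g_i(\bar x_i)\le t\,(g_i(y_i)-g_i(\bar x_i))$, division by $t$ gives

$$\nabla h_i\big(\bar x_i+t(y_i-\bar x_i);\bar x\big)^T(y_i-\bar x_i)+g_i(y_i)-g_i(\bar x_i)\ge0.$$

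As $t\downarrow0$, this becomes (2), by (H). Therefore $\bar x$ is stationary. ∎

### C. Proof of Theorem 2

We repeat the proof above with two changes. We keep the notation $\hat x_i^k=\hat x_i(x^k)$ and put $\tilde x_i^k=\hat x_i(w^{k,i})$ for $i\in S^k$. Choose $k_0$ so that, for $k\ge k_0$, we have $(4N+1)L_F\gamma^k\le q/4$ and $g_i(z_i^k)-g_i(\tilde x_i^k)\le L_G\varepsilon_i^k$.

In Step 1, apply (8) with $x=w^{k,i}$ and $u=x_i^k$. By (7), the gradient that appears is $\nabla_iF(w^{k,i})$, and replacing it by $\nabla_iF(x^k)$ costs at most

$$L_F\gamma^k\|d^k\|\,\|\tilde x_i^k-x_i^k\|\le L_F\gamma^k\|d^k\|\big(\|d^k\|+a\big)\le L_F\gamma^k\big(2\|d^k\|^2+a^2\big).$$

So (10) holds with $\tilde x_i^k$ in place of $\hat x_i^k$ and with this term added. By the choice of $k_0$, the final bound in (11) holds with $c+L_Fa^2$ in place of $c$. The conclusions of Step 1 follow as before.

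In Step 2, shrink $\mathcal K$ so that $j_k$ equals a fixed $j$ on it. Along $\mathcal K$ we have $w^{k,j}\to\bar x$ by (7), and $\tilde x_j^k\to\bar x_j$ because $\|\tilde x_j^k-x_j^k\|\le\|d^k\|+a\gamma^k$. Step 3, applied to block $j$ with $w^{k,j}$ in place of $x^k$, therefore proves (2) for $i=j$.

Subtract this inequality, taken at $y_j=\hat x_j^k$, from (8), taken at $x=x^k$ and $u=\bar x_j$. The terms in $g_j$ cancel, and the Cauchy-Schwarz inequality gives

$$\|\hat x_j^k-\bar x_j\|\le\frac2q\,\big\|\nabla h_j(\bar x_j;x^k)-\nabla_jF(\bar x)\big\|.\tag{13}$$

By (H), the right side tends to zero along $\mathcal K$. Now (12) shows that $\hat x_i^k\to\bar x_i$ along $\mathcal K$ for every $i$, and Step 3 applies to all blocks. ∎

Finally, for both algorithms we recover two by-products of the proof in [1]. By (11), $V(x^k)$ plus a constant multiple of $\sum_{t\ge k}(\gamma^t)^2$ is eventually nonincreasing, so $V(x^k)$ converges. Moreover, (2) holds at every limit point $\bar x$, so (13) holds there for every block. Thus $\hat x(x^k)-x^k\to0$ along every convergent subsequence of the bounded sequence $\{x^k\}$, and hence along the whole sequence.
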